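# A Short Proof of the Risk Bounds for Main Task Learning with Heterogeneous Auxiliary Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels that an expert supplies only at training time can be used as auxiliary tasks. Situ, Yuan, and Zouridakis (2011) proposed a model of this kind and proved two risk bounds for it, assuming unit-norm features in Euclidean spaces. Their hypothesis class depends on the training data, and they handle this dependence with a second random sample, called a landmark set. We give a short proof of both bounds under the same assumptions. First, we show that with high probability the auxiliary part of every hypothesis lies in one deterministic ellipsoid. Then, we apply the textbook Rademacher bound for a fixed class. Finally, we recover the landmark expression by Jensen's inequality. The argument also removes one term from the first bound and halves another.

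## 1 Introduction

A dermatologist can annotate training images with features that a deployed screening system will never be given. Caruana (1997) suggested treating such annotations as extra prediction targets. Situ et al. (2011) developed this idea for tasks with different input spaces. Their main classifier is a weighted sum of auxiliary classifiers plus a correction, and the training loss of the auxiliary classifiers is part of the regularizer.

This regularizer makes the hypothesis class random, whereas the usual Rademacher bounds require a class chosen before the sample is drawn. Situ et al. therefore use the landmark method of Shivaswamy and Jebara (2010). That method compares the class built on the training set with one built on an independent sample. The complexity of the second class involves the inverse of a random matrix, and a further concentration argument is needed to replace it by its mean over the landmarks.

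We use the population second moment matrix instead. It is unknown to the learner, but a class defined from it is fixed, which is all that a Rademacher bound requires. The only random sample in the probabilistic argument is then the training set, and the only matrix inverted there is deterministic.

This paper provides: (a) a complete proof of both parts of Theorem 1 of Situ et al. (2011), citing only the Rademacher bound for fixed classes and the contraction lemma (section 4); (b) a single bound without landmarks that implies both parts (section 3); and (c) the observation that the second part holds even when the auxiliary loss is deleted from the regularizer (section 4.5).

## 2 The Learning Model

### 2.1 Symbols and Notations

Table 1 collects the notation. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\boldsymbol I$ for the identity matrix. A subscript $i$ refers to the $i$-th training instance.

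Table 1: Symbols and Notations

| Symbols | Meanings |
|---|---|
| $m\ge1$ | Number of auxiliary tasks. The main task has index $m+1$. |
| $x^l\in\mathcal X_l$, $y^l\in\{-1,1\}$ | Feature vector and label of task $l$. |
| $x$ | All features, $(x^l)_{l=1}^{m+1}$. |
| $z$ | The auxiliary features $(x^l)_{l=1}^{m}$, stacked in one column. |
| $K_l$, $\lambda_l$ | The matrix $(\langle x_i^l,x_j^l\rangle)_{i,j=1}^n$ and its largest eigenvalue. |
| $p$, $q$ | Conjugate exponents with $p\ge1$, where $q=\infty$ if $p=1$. |
| $\sigma_1,\dots,\sigma_n$ | Independent uniform random signs. |

### 2.2 Problem Statement

The training set $X$ consists of $n$ i.i.d. instances $(x_i,(y_i^l)_{l=1}^{m+1})$ from a distribution $\mathcal P$. We keep the two assumptions of Situ et al. (2011): each $\mathcal X_l$ is a Euclidean space, and $\|x^l\|=1$ for every $l$ and every instance drawn from $\mathcal P$. In particular, $\|z\|^2=m$.

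For a real-valued function $h$ and a margin $\gamma>0$, put

$$\operatorname{err}(h):=\Pr_{\mathcal P}\big[y^{m+1}\ne\operatorname{sign}h(x)\big],\qquad L(h):=\frac1{n\gamma}\sum_{i=1}^n\max\big(0,\gamma-y_i^{m+1}h(x_i)\big).$$

The problem is to bound $\operatorname{err}(h)-L(h)$ over the hypothesis class of the model.

## 3 Formal Analysis

Given $B>0$ and $C_1,\dots,C_m>0$, the class $\mathcal H_1=\mathcal H_1(B,X,\boldsymbol{C_l})$ consists of the functions

$$h(x)=\sum_{l=1}^{m+1}d_l(w_l+v_l)^Tx^l$$

with $w_l,v_l\in\mathcal X_l$, $v_{m+1}=\mathbf 0$, $\boldsymbol d\ge\mathbf 0$, $\|\boldsymbol d\|_p\le1$, and

$$\sum_{l=1}^m d_l\|v_l\|^2+d_{m+1}\|w_{m+1}\|^2+\sum_{l=1}^mC_ld_l\|w_l\|^2+\sum_{l=1}^m\sum_{i=1}^nd_l(w_l^Tx_i^l-y_i^l)^2\le2B.\tag{1}$$

For $\delta\in(0,1)$, we abbreviate

$$\varepsilon:=3\sqrt{\frac{\ln(8/\delta)}{2n}},\qquad \rho:=\sqrt{\frac{2B}{\min_l C_l}}.$$

In this notation, the quantities in the bounds of Situ et al. are

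$$\mathcal C(\mathcal K^+):=\min\Big(m+1,\ \big\|(\lambda_l)_{l=1}^{m+1}\big\|_q\Big),\qquad E_1:=\frac{\rho^2}{4}+\frac m2\Big(\frac Bn+m^{1/(2q)}\rho\Big),$$

$$E':=E_1+\Big(4\sqrt{4mE_1/n}+2\varepsilon\Big)\frac{(m+1)E_1}{2}.$$

Here $E'$ is their $E'(E_1,8)$. We use only that $E'\ge(1+m\varepsilon)E_1$.

A landmark set $U$ is a sample of size $n$ from $\mathcal P$, independent of $X$. Let $u_1,\dots,u_n$ be its stacked auxiliary features, and set

$$A_U:=\frac12\boldsymbol I+\frac1{2n}\sum_{j=1}^nu_ju_j^T,\qquad T(U,X):=\Big(\sum_{i=1}^nz_i^TA_U^{-1}z_i\Big)^{1/2}.$$

Our proof works with the population versions

$$A:=\frac12\boldsymbol I+\frac12\boldsymbol E_{\mathcal P}[zz^T],\qquad \tau:=\Big(\sum_{i=1}^nz_i^TA^{-1}z_i\Big)^{1/2}.$$

**Theorem 1** *Assume unit-norm features in Euclidean spaces. Fix $p\ge1$, $\delta\in(0,1)$, and positive $\gamma,B,C_1,\dots,C_m$. With probability at least $1-\delta$ over $X$, every $h\in\mathcal H_1$ satisfies*

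$$\operatorname{err}(h)\le L(h)+\varepsilon+\frac{2\sqrt{2B\,\mathcal C(\mathcal K^+)}}{\gamma\sqrt n}+\frac{2\sqrt{2E'}}{\gamma n}\,\tau.\tag{2}$$

*On the same event, every $h\in\mathcal H_1$ satisfies the two bounds of Situ et al. (2011):*

*(i)*
$$\operatorname{err}(h)\le L(h)+\varepsilon+\frac{8m^{3/2}\sqrt{\ln(4/\delta)E'}}{\gamma n}+\frac{2\sqrt{2B\,\mathcal C(\mathcal K^+)}}{\gamma\sqrt n}+\frac{4\sqrt{2E'}}{\gamma n}\,\boldsymbol E_U[T(U,X)];$$

*(ii)*
$$\operatorname{err}(h)\le L(h)+\varepsilon+\frac{8m^{3/2}\sqrt{\ln(4/\delta)E'}}{\gamma n}+\frac{\sqrt{8B(m+1)}}{\gamma\sqrt n}+\frac{4\sqrt{mE'}}{\gamma\sqrt n}.$$

*Both remain true without their third term, and the last term of (i) may also be halved.*

The proof splits each hypothesis into a correction and an auxiliary part. Constraint (1) places the auxiliary part in an empirical ellipsoid (section 4.2), which with high probability lies inside an ellipsoid defined by $A$ (section 4.3). A margin bound for the resulting fixed class gives (2) (section 4.4), and two estimates of $\tau$ give (i) and (ii) (section 4.5).

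## 4 Proof of Theorem 1

### 4.1 Standard Tools

For a class $\mathcal G$ of functions of an instance, let $g_i$ be the value of $g$ on the $i$-th training instance, and let $R_X(\mathcal G):=\frac1n\boldsymbol E_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_ig_i$. We quote two facts from Mohri et al. (2018, Theorem 3.3 and Lemma 5.7).

*Rademacher bound.* Let $\mathcal G$ be a class of $[0,1]$-valued functions that does not depend on $X$, and let $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$, simultaneously for all $g\in\mathcal G$:

$$\boldsymbol E_{\mathcal P}\,g\le\frac1n\sum_ig_i+2\boldsymbol E_XR_X(\mathcal G)+\sqrt{\frac{\ln(1/\eta)}{2n}},\tag{3a}$$

$$\boldsymbol E_{\mathcal P}\,g\le\frac1n\sum_ig_i+2R_X(\mathcal G)+3\sqrt{\frac{\ln(2/\eta)}{2n}}.\tag{3b}$$

*Contraction lemma.* If $\varphi:\mathbb R\to\mathbb R$ is $\kappa$-Lipschitz, then $R_X(\varphi\circ\mathcal G)\le\kappa R_X(\mathcal G)$.

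Also, for vectors $c_i$ in a Euclidean space, Jensen's inequality and expansion of the square give

$$\Big(\boldsymbol E_\sigma\Big\|\sum_i\sigma_ic_i\Big\|\Big)^2\le\boldsymbol E_\sigma\Big\|\sum_i\sigma_ic_i\Big\|^2=\sum_i\|c_i\|^2.\tag{4}$$

### 4.2 Splitting a Hypothesis

Define the fixed class

$$\mathcal F_1:=\Big\{x\mapsto\sum_{l=1}^{m+1}d_la_l^Tx^l\ \Big|\ \boldsymbol d\ge\mathbf 0,\ \|\boldsymbol d\|_p\le1,\ \sum_{l=1}^{m+1}d_l\|a_l\|^2\le2B\Big\}.$$

Given $h\in\mathcal H_1$, take $(a_l)=(v_1,\dots,v_m,w_{m+1})$ and $b=(d_lw_l)_{l=1}^m$. Then $h(x)=f(x)+b^Tz$, where $f\in\mathcal F_1$ by (1).

In the rest of this subsection, $l$ runs from $1$ to $m$. We have $d_l\le1$, $\sum_ld_l\le m^{1/q}\le m$ by Hölder's inequality, and $\sum_ld_l\|w_l\|^2\le\rho^2$ by (1). Hence $\|b\|\le\rho$, and Cauchy–Schwarz gives $\sum_ld_l\|w_l\|\le m^{1/(2q)}\rho$. Using Cauchy–Schwarz again, and then (1) with the inequality $t^2\le(t-y)^2+2|t|$ for $y=\pm1$, we get

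$$\frac1n\sum_i(b^Tz_i)^2\le\frac mn\sum_{i,l}d_l(w_l^Tx_i^l)^2\le m\Big(\frac{2B}n+2\sum_ld_l\|w_l\|\Big)\le 2m\Big(\frac Bn+m^{1/(2q)}\rho\Big).$$

Adding $\|b\|^2\le\rho^2$ yields

$$\|b\|^2+\frac1n\sum_i(b^Tz_i)^2\le4E_1.\tag{5}$$

### 4.3 Passing to a Fixed Class

The functions in $\mathcal Q:=\{z\mapsto(\theta^Tz)^2/m\mid\|\theta\|=1\}$ take values in $[0,1]$. We have $\sum_i\sigma_i(\theta^Tz_i)^2\le\|\sum_i\sigma_iz_iz_i^T\|_F$ and $\|z_iz_i^T\|_F=m$, so (4) gives $R_X(\mathcal Q)\le1/\sqrt n$. This is at most $\varepsilon/3$, because $\ln8>2$.

Apply (3a) to $\mathcal Q$ with $\eta=\delta/8$, so that its last term equals $\varepsilon/3$. By homogeneity, with probability at least $1-\delta/8$,

$$\boldsymbol E_{\mathcal P}(b^Tz)^2\le\frac1n\sum_i(b^Tz_i)^2+m\varepsilon\|b\|^2\qquad\text{for all }b.$$

On this event, every $b$ satisfying (5) has

$$2b^TAb=\|b\|^2+\boldsymbol E_{\mathcal P}(b^Tz)^2\le4E_1(1+m\varepsilon)\le4E'.$$

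Thus, with probability at least $1-\delta/8$,

$$\mathcal H_1\subseteq\mathcal F_1+\mathcal F_2,\qquad\text{where }\mathcal F_2:=\{x\mapsto b^Tz\mid b^TAb\le2E'\}.\tag{6}$$

Neither $\mathcal F_1$ nor $\mathcal F_2$ depends on $X$.

### 4.4 The Margin Bound

For $\mathcal F_1$, put $S_l:=\sum_i\sigma_ix_i^l$, so that $\|S_l\|^2=\sigma^TK_l\sigma\le n\lambda_l$. By the Cauchy–Schwarz and Hölder inequalities, every $f\in\mathcal F_1$ satisfies

$$\Big(\sum_i\sigma_if(x_i)\Big)^2\le2B\sum_{l=1}^{m+1}d_l\|S_l\|^2\le2B\min\Big(\sum_{l=1}^{m+1}\|S_l\|^2,\ n\big\|(\lambda_l)_{l=1}^{m+1}\big\|_q\Big).$$

By (4), the first entry of the minimum has mean $n(m+1)$. The minimum therefore has mean at most $n\,\mathcal C(\mathcal K^+)$.

For $\mathcal F_2$, Cauchy–Schwarz gives $\sum_i\sigma_ib^Tz_i\le\sqrt{2E'}\,\|\sum_i\sigma_iA^{-1/2}z_i\|$. Taking suprema and then expectations, with Jensen's inequality for $\mathcal F_1$ and (4) for $\mathcal F_2$, we obtain

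$$R_X(\mathcal F_1)\le\sqrt{\frac{2B\,\mathcal C(\mathcal K^+)}{n}},\qquad R_X(\mathcal F_2)\le\frac{\sqrt{2E'}\,\tau}{n}.\tag{7}$$

The ramp $\varphi(t):=\min(1,\max(0,1-t/\gamma))$ is $(1/\gamma)$-Lipschitz and satisfies $\mathbf 1[t\le0]\le\varphi(t)\le\max(0,\gamma-t)/\gamma$. Apply (3b) with $\eta=\delta/4$ to the functions $\varphi(y^{m+1}h(x))$, $h\in\mathcal F_1+\mathcal F_2$, and use the contraction lemma. The labels drop out because the $\sigma_iy_i^{m+1}$ are again independent uniform signs. Hence, with probability at least $1-\delta/4$,

$$\operatorname{err}(h)\le L(h)+\varepsilon+\frac2\gamma\big(R_X(\mathcal F_1)+R_X(\mathcal F_2)\big)\qquad\text{for all }h\in\mathcal F_1+\mathcal F_2.$$

Together with (6) and (7), this proves (2). The failure probability is at most $\delta/8+\delta/4<\delta$.

### 4.5 Parts (i) and (ii)

Fix $X$, and let $c_i:=A^{-1}z_i$ and $W:=\sum_ic_i^TA_Uc_i>0$. Since $\boldsymbol E_UA_U=A$, we have $\boldsymbol E_UW=\tau^2$. Cauchy–Schwarz gives

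$$\tau^2=\sum_i\big(A_U^{1/2}c_i\big)^T\big(A_U^{-1/2}z_i\big)\le\sqrt W\;T(U,X).$$

By convexity of $t\mapsto t^{-1/2}$,

$$\boldsymbol E_U[T(U,X)]\ge\tau^2\,\boldsymbol E_U[W^{-1/2}]\ge\tau.$$

Substituting in (2) proves (i), without its third term and with its last term halved.

Next, $A\succeq\boldsymbol I/2$ gives $\tau\le\sqrt{2mn}$, and $\mathcal C(\mathcal K^+)\le m+1$ by definition. Substituting in (2) proves (ii) without its third term. ∎

**Remark.** Part (ii) alone needs neither (5) nor section 4.3. Take $\mathcal F_2=\{x\mapsto b^Tz\mid\|b\|\le\rho\}$ instead. Then $\mathcal H_1\subseteq\mathcal F_1+\mathcal F_2$ for every $X$, and (4) gives $R_X(\mathcal F_2)\le\rho\sqrt{m/n}\le2\sqrt{mE'/n}$. The margin bound of section 4.4 now yields (ii). This argument never uses the last sum in (1), so (ii) also holds for the larger class with no auxiliary loss.

## 5 Related Work

The model, the constants, and bounds (i) and (ii) are due to Situ et al. (2011), and theirs is the only earlier proof we know of. They relax $\mathcal H_1$ to a class of the type studied by Shivaswamy and Jebara (2010) and then apply the landmark method. We did not have access to their supplementary file, so our comparison rests on the account in sections 3 and 5 of their paper. The splitting in section 4.2 was suggested by the form of their bound and of $E_1$, and we do not claim it as new.

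Our argument differs from the landmark method in two ways: (a) the training sample is compared with the population by one one-sided estimate, so no hypothesis class is built on a second sample; and (b) no concentration inequality for $T(U,X)$ is needed, and hence no analysis of how a random inverse matrix fluctuates. The landmarks appear in section 4.5 only to match the original statement.

The individual techniques are known. Enclosing an empirical $L_2$ ball in a population ball is a standard step in the theory of local Rademacher complexities (Bartlett et al., 2005, Lemma 3.6). That lemma rests on Talagrand's concentration inequality, while an additive estimate suffices here. Treating the square of a linear function as a linear function of $zz^T$ is familiar from kernel principal component analysis (Shawe-Taylor et al., 2005). The margin argument goes back to Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002), and the estimate for $\mathcal F_1$ follows the trace and eigenvalue argument of Lanckriet et al. (2004). Rademacher complexities of ellipsoids are treated by Shivaswamy and Jebara (2010) and by Tulabandhula and Rudin (2014). Foster et al. (2019) give general bounds for data-dependent classes through transductive complexities and stability, neither of which is needed for $\mathcal H_1$.

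## 6 Conclusions and Future Work

For unit-norm Euclidean features, both risk bounds of Situ et al. (2011) follow from two applications of the Rademacher bound for fixed classes, one to squared linear functions and one to the ramp loss. The proof uses the auxiliary labels only to limit the second moment of the auxiliary predictions. It would be useful to find a bound whose complexity term also reflects how well those labels predict the main label.
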